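# Global Optimization of Non-Convex Time Average Costs in Stochastic Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper treats the minimization of a non-convex Lipschitz function of time averages in a queueing network, under mean rate stability and convex time average constraints. Random events are i.i.d. with an unknown distribution, and second moments have a known bound. Neely's primal-dual algorithm for this problem reaches a stationary point, provided that its time averages converge. We give an algorithm that makes one max-weight decision per slot and approaches the global optimum. It needs no convergence assumption, no Slater condition, and no time horizon. For a parameter schedule $V(t)=O(t^d)$ with $d<1$, the expected constraint violation at every time $t$ is $O(\sqrt{V(t)/t})$, and the expected excess cost of the running average is $O(1/\log V(t))$. A converse shows that this tradeoff has the best possible worst-case order. If $V(t)$ grows at least like $(\log t)^7$, and either the optimum is unique or a weak regularity condition holds, the time averages converge with probability 1 to a constant global optimum. Without some such condition on the problem, no algorithm can guarantee this.**

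*Index Terms*— **Queueing analysis, max-weight scheduling, non-convex optimization, convergence time**

## I. Introduction

A network with queues $Q(t)=(Q_1(t),\ldots,Q_K(t))$ runs over slots $t\in\{0,1,2,\ldots\}$. On each slot a controller sees a random event $\omega(t)$ and picks an action $\alpha(t)\in\mathcal A_{\omega(t)}$. The pair $(\alpha(t),\omega(t))$ determines non-negative arrival and service vectors $a(t)$, $b(t)$. It also determines attributes $x(t)\in\mathbb R^M$ and $y(t)=(y_0(t),\ldots,y_L(t))$. With bars denoting limiting time average expectations, the problem posed by Neely [1] is:

$$\text{Minimize:}\quad \overline y_0+f(\overline x)\tag{1}$$
$$\text{Subject to:}\quad \overline y_l+g_l(\overline x)\le 0\quad\forall l\in\{1,\ldots,L\}\tag{2}$$
$$\overline x\in\mathcal X\tag{3}$$
$$\lim_{t\to\infty}\mathbb E\{Q_k(t)\}/t=0\quad\forall k\tag{4}$$

The functions $g_l$ and the set $\mathcal X$ are convex, but $f$ need not be. Condition (4) is mean rate stability. A standard example is throughput optimization with sigmoidal utilities [2].

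For convex $f$, such problems are solved by drift-plus-penalty methods [3], which build on the max-weight rule of Tassiulas and Ephremides [4], and by primal-dual methods [5]. The main theorem of [1] (Theorem 3 there) combines the two for differentiable non-convex $f$. With a parameter $V$, it bounds the constraint violation by $O(\sqrt{V/t})$. It also shows that *if* the time averages converge with probability 1 to a constant vector, then this vector meets the first-order optimality condition to within $O(1/V)$. Theorem 4 of [1] removes the $O(1/V)$ term by letting $V$ grow like $t^d$. Convergence is assumed, no rate is given for the cost, and the limit may be far from globally optimal.

The closest later work is by Wei and Neely [6], who treat smooth $f$, bounded attributes and linear constraints. They tune their algorithm to a horizon of $O(1/\epsilon^3)$ slots, or $O(1/\epsilon^2)$ under a Slater condition. Its output is a randomly selected iterate with expected first-order gap at most $\epsilon$, which a second run can then track. This guarantee is also local, and it does not concern the running average over an infinite horizon.

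This paper strengthens the performance theorem of [1], using a different algorithm, and identifies the limits of any further strengthening.

- **Global optimality at all times.** Theorem 1 keeps the $O(\sqrt{V(t)/t})$ constraint bound. For $V(t)=O(t^d)$ with $d<1$, it bounds the expected excess over the *global* optimum by $O(1/\log V(t))$, unconditionally. The function $f$ need only be Lipschitz.
- **Convergence is proved.** For suitably growing $V(t)$, the averages converge with probability 1 to a constant global optimum whenever the optimum is unique or the problem is regular. Slater's condition implies regularity. On any feasible problem, almost every small linear perturbation of the cost gives convergence to a nearly optimal constant (Corollary 1).
- **Converses.** The tradeoff $[O(1/\log V),O(\sqrt{V/t})]$ is optimal in the worst case (Theorem 2). Even without constraints, and even for the local criterion of [1], no polynomial rate holds uniformly over times and distributions (Theorem 3). Exact convergence cannot be ensured on all feasible problems (Theorem 4).

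The logarithm has a simple cause. A controller that learns of a better operating point must move its running average there, and the average may cross a region of high cost on the way. The move takes time proportional to the age of the system. Our algorithm therefore moves rarely, at random times spread over a logarithmic time scale.

Several ingredients are known. Our inner routine is the auxiliary variable method of [1][3] with no penalty term, which is a form of Blackwell approachability [7] (see also [8]). Searching by means of convex subproblems appears in Section IV of [1]. Randomized geometric schedules are familiar from online search [9]. The importance of a known horizon for non-convex targets is classical in adversarial games [7][10].

Section II describes the algorithm, Section III analyzes it, and Section IV proves the converses. Throughout, $\log$ has base 2, $\|\cdot\|$ is the Euclidean norm, and $u^+$ is the entrywise positive part.

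## II. Constructing the Algorithm

### A. Model Assumptions

The queues start empty and obey

$$Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+a_k(t).\tag{5}$$

Put $D=L+M+1$, and define

$$z(t)=(y(t),x(t))\in\mathbb R^D,\qquad u(t)=a(t)-b(t),\qquad F(z)=y_0+f(x).$$

Write $z_{av}(t)=\frac1t\sum_{\tau<t}z(\tau)$ and $\overline z(t)=\mathbb E\{z_{av}(t)\}$, and similarly for other processes. We use the following assumptions from [1]:

- The events $\omega(t)$ are i.i.d., and the problem is feasible.
- Under every randomized one-slot decision rule, each entry of $a(t)$, $b(t)$, $z(t)$ has second moment at most $\sigma^2$.
- The set $\mathcal X$ is compact and convex, and each $g_l$ is convex and Lipschitz.
- The function $f$ is Lipschitz, so that $|F(z)-F(z')|\le\beta\|z-z'\|_\infty$ for some $\beta>0$.

The controller is given $\sigma$ and $\beta$, but not the distribution of $\omega(t)$.

### B. Achievable Averages

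Let $\Gamma$ be the closure of the set of expectations $\mathbb E\{(z(t),u(t))\}$ over all randomized rules that use only $\omega(t)$. It is compact and convex. Let $\mathcal H(t)$ be the history before slot $t$, including any random numbers drawn in advance. Since $\omega(t)$ is independent of $\mathcal H(t)$, every policy has $\mathbb E\{(z(t),u(t))|\mathcal H(t)\}\in\Gamma$, and the moment bounds hold conditionally on $\mathcal H(t)$.

Let $\mathcal B=[-\sigma,\sigma]^D$, which contains the $z$-part of every point of $\Gamma$. Define

$$\mathcal Z=\{z\in\mathcal B:\ x\in\mathcal X,\ \ y_l+g_l(x)\le0\ \ \forall l\ge1\},$$
$$v(\gamma)=\min_{(z,u)\in\Gamma}\|(u^+,\gamma-z)\|.$$

The set $\mathcal Z$ is compact, convex and known. The function $v$ is continuous and unknown. By compactness of $\Gamma$, the set

$$\mathcal Y=\{\gamma\in\mathcal Z:v(\gamma)=0\}$$

coincides with the set of that name in [1]. It is non-empty, compact and convex, and Theorem 1 of [1] states that the optimal value of (1)-(4) is $F^{opt}=\min_{\mathcal Y}F$. Let $\mathcal Y^*$ be the set of minimizers.

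*Definition 1:* Let $F_\delta=\min\{F(\gamma):\gamma\in\mathcal Z,\ v(\gamma)\le\delta\}$. The problem is *regular* if $F^{opt}-F_\delta=o(1/\log(1/\delta))$ as $\delta\to0$.

Compactness always gives $F_\delta\to F^{opt}$, so regularity excludes only extremely slow convergence. It holds in the following two cases.

*Slater's condition.* Suppose that for some $s>0$ and $(z^s,u^s)\in\Gamma$, all entries of $u^s$ are at most $-s$, and every point within distance $s$ of $z^s$ satisfies (2)-(3). Let $\gamma$ attain $F_\delta$, let $(z,u)$ attain $v(\gamma)$, and put $\theta=\delta/(s+\delta)$. Then $(1-\theta)u+\theta u^s\le0$, and

$$(1-\theta)z+\theta z^s=(1-\theta)\gamma+\theta\,[z^s+(s/\delta)(z-\gamma)]$$

satisfies (2)-(3). This is a point of $\mathcal Y$ within $O(\delta)$ of $\gamma$, so $F^{opt}-F_\delta=O(\delta)$.

*Semi-algebraic sets.* Suppose $\Gamma$ and $\mathcal Z$ are semi-algebraic, for example polytopes. The Łojasiewicz inequality [11] gives $\mathrm{dist}(\gamma,\mathcal Y)\le c\,v(\gamma)^\kappa$ on $\mathcal Z$ for some $c,\kappa>0$. Hence $F^{opt}-F_\delta=O(\delta^\kappa)$.

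### C. Frames and Virtual Queues

Time is divided into frames. Each frame has a *target*, which is a closed cube $S\subseteq\mathcal B$ that meets $\mathcal Z$. Put $v(S)=\min_{S\cap\mathcal Z}v$. This is zero exactly when $S$ meets $\mathcal Y$.

Virtual queues $\tilde Q\in\mathbb R^K$ and $H\in\mathbb R^D$ are set to zero when a frame begins. On each slot of the frame, the controller observes $\omega(t)$ and chooses $\alpha(t)\in\mathcal A_{\omega(t)}$ and $\gamma(t)\in S\cap\mathcal Z$ to minimize

$$\tilde Q(t)\cdot u(t)+H(t)\cdot(\gamma(t)-z(t)).\tag{6}$$

It then updates $\tilde Q$ by the rule (5), and sets $H(t+1)=H(t)+\gamma(t)-z(t)$. Minimizing (6) takes one max-weight decision and one linear minimization over a convex set.

As in [1], inexact decisions are allowed. For a known $C\ge0$, we require only that the expectation of (6) given $\mathcal H(t)$ be at most

$$C+\min_{(z,u)\in\Gamma,\ \gamma\in S\cap\mathcal Z}\left[\tilde Q(t)\cdot u+H(t)\cdot(\gamma-z)\right].\tag{7}$$

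Exact minimization gives $C=0$. Define

$$B=(2K+4D)\sigma^2+2C.$$

*Lemma 1:* Take $n$ consecutive slots that begin at a stopping time, and let $\hat\gamma$ be the average of $\gamma(\tau)$ over them. There is a random variable $R\ge0$ with $\mathbb E\{R^2\}\le Bn$, given the initial history, such that

$$n\,v(\hat\gamma)\le\Big\|\Big(\big[\textstyle\sum_\tau u(\tau)\big]^+,\ \sum_\tau(\gamma(\tau)-z(\tau))\Big)\Big\|+R.\tag{8}$$

*Proof:* Let $(\hat z,\hat u)\in\Gamma$ be the average of $\mathbb E\{(z(\tau),u(\tau))|\mathcal H(\tau)\}$ over these slots. Let $R$ be the norm of $\sum_\tau(z(\tau),u(\tau))-n(\hat z,\hat u)$. This vector is a sum of $n$ martingale differences, each with second moment at most $B$. Now use $v(\hat\gamma)\le\|(\hat u^+,\hat\gamma-\hat z)\|$ and the fact that the right side is 1-Lipschitz in $(\hat z,\hat u)$. □

Let $N(n)$ be the norm of $(\tilde Q,H)$ after $n$ slots of a frame. An *$(n,q)$-test* of $S$ is a frame that ends as soon as $N>q$, and otherwise ends after $n$ slots. The cube *passes* if $N$ never exceeds $q$.

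*Lemma 2:* Given the history at the start of a frame with target $S$:

(a) If the frame runs for $n$ slots, then $\mathbb E\{N(n)\}\le n\,v(S)+\sqrt{Bn}$.

(b) In an $(n,q)$-test, the largest value of $N$ has expectation at most $q+\sqrt{Bn}$.

(c) If $v(S)=0$, an $(n,q)$-test fails with probability at most $Bn/q^2$.

(d) If $S$ passes, then $n\,v(S)\le q+R$, with $R$ as in Lemma 1.

*Proof:* Since $\tilde Q\ge0$, the Cauchy-Schwarz inequality bounds (7) by $C+Nv(S)$. Squaring the updates then gives

$$\mathbb E\{N(n+1)^2\,|\,\text{history}\}\le N(n)^2+2v(S)N(n)+B.\tag{9}$$

Thus $m_n=\sqrt{\mathbb E\{N(n)^2\}}$ satisfies $m_{n+1}^2\le(m_n+v(S))^2+B$. Induction gives $m_n\le nv(S)+\sqrt{Bn}$, proving (a).

On one slot, $N$ rises by at most $\xi(\tau)=\|(a(\tau),\gamma(\tau)-z(\tau))\|$, and $\mathbb E\{\xi(\tau)^2\}\le B$. During a test, $N\le q+(\sum_\tau\xi(\tau)^2)^{1/2}$ with at most $n$ terms in the sum. This proves (b).

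If $v(S)=0$, then (9) and optional stopping bound the second moment of $N$ at the end of the test by $Bn$. Markov's inequality gives (c).

For (d), apply Lemma 1 to the $n$ slots that follow the start of the test. If $S$ passes, then $\hat\gamma\in S\cap\mathcal Z$. The final queues satisfy $\tilde Q\ge[\sum u]^+$ and $H=\sum(\gamma-z)$, so the norm in (8) is at most $q$. □

### D. Random Switching Times

A *schedule* is a non-decreasing function $V(t)$, $t\ge1$, with $V(1)=2$ and with $V(t)/t$ non-increasing. Examples are

$$\min[V_0,2t],\qquad 2\left(1+\tfrac17\ln t\right)^7,\qquad 2t^d,$$

where $V_0\ge2$ and $0<d<1$. The first and last correspond to the fixed and variable $V$ of [1].

Starting from $i_0=0$, define for $j\ge0$:

$$\ell_j=\left\lceil\tfrac16\log V(2^{i_j})\right\rceil,\qquad i_{j+1}=i_j+\ell_j,\qquad W_j=2^{\ell_j-1}.$$

Draw $I_j$ uniformly from $\{i_j,\ldots,i_{j+1}-1\}$, independently over $j$ and of the network events. The *switching times* are $T_j=2^{I_j}$. We regard them as drawn in advance.

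*Lemma 3:* We have $T_0=1$, and for every $j$:

(a) $2\le T_{j+1}/T_j\le2W_jW_{j+1}$.

(b) $W_j^6\le V(T_j)$ and $W_j^4W_{j+1}\le V(T_j)$, and $T_j/W_j^2$ is an integer.

(c) If $t<T_{j+1}$, then $\log V(t)\le9\ell_j$.

*Proof:* The value of $T_0$ and part (a) follow from the ranges of the $I_j$. Put $\lambda=\log V(2^{i_j})$. Then

$$1\le\lambda\le i_j+1,\qquad \ell_j-1<\lambda/6\le\ell_j\le\lambda.$$

Doubling $t$ raises $\log V(t)$ by at most 1. Hence $\ell_{j+1}\le\lceil(\lambda+\ell_j)/6\rceil$, which gives both $\ell_{j+1}-1<\lambda/3$ and $\ell_{j+1}\le2\ell_j$.

The two inequalities in (b) follow. Also $2(\ell_j-1)<i_j+1$, so $W_j^2$ divides $2^{i_j}$. For (c), we have $t<2^{i_{j+2}}$, and so $\log V(t)\le\lambda+\ell_j+\ell_{j+1}\le9\ell_j$. □

### E. The Test-and-Hold Algorithm

Bisecting all sides of $\mathcal B$ a total of $k$ times yields $2^{Dk}$ closed *level-$k$ cubes*. Number the $2^D$ children of each cube, and order each level lexicographically by the resulting addresses. If one cube precedes another, each of its descendants then precedes each descendant of the other at the same level. Let $c_S$ be the center of $S$, and put

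$$k_j=\left\lfloor\frac{\ell_j-1}{D}\right\rfloor,\qquad n_j=\frac{T_j}{W_j^2},\qquad q_j=\sqrt{Bn_jW_j},$$
$$\rho_j=\beta\sigma2^{-k_j},\qquad \eta_j=\beta\sigma/\ell_j.$$

There are at most $W_j$ cubes of level $k_j$. On each of them, $F$ differs from $F(c_S)$ by at most $\rho_j$.

Slot 0 is a frame with target $\mathcal B$. *Stage $j$* occupies slots $T_j,\ldots,T_{j+1}-1$ and has three steps:

- (Test) Run an $(n_j,q_j)$-test on each level-$k_j$ cube that meets $\mathcal Z$, one after another.
- (Select) Call a passing cube *acceptable* if $F(c_S)$ is within $2\rho_j+\eta_j$ of the least such value among passing cubes. Let $\hat S_j$ be the first acceptable cube. If no cube passes, let $\hat S_j=\mathcal B$.
- (Hold) Run a single frame with target $\hat S_j$ for the rest of the stage.

The tests use at most $T_j/W_j$ slots, so they fit in the stage. They run on the actual network, and their effect is included in all bounds below. Beyond the per-slot decisions, a stage needs at most $V(T_j)^{1/6}$ evaluations of $F$ and as many convex feasibility checks.

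## III. Performance Analysis

### A. The Outcome of One Stage

Let $S_k^*$ be the first level-$k$ cube that meets $\mathcal Y^*$. These cubes are non-random and nested, and they shrink to a point $z^*\in\mathcal Y^*$. This way of singling out a point is borrowed from the proof of the measurable selection theorem [12].

Let $\delta_j$ be the largest value of $v(S)$ among cubes that pass in stage $j$, with $\delta_j=0$ if none pass. Since $v(\mathcal B)=0$, we always have $v(\hat S_j)\le\delta_j$.

*Lemma 4:* Given the switching times,

$$\mathbb E\{\delta_j\}\le2\sqrt{BW_j^3/T_j}.\tag{10}$$

The cube $S^*_{k_j}$ fails with probability at most $1/W_j$. Whenever it passes,

$$\max_{z\in\hat S_j}F(z)\le F^{opt}+4\rho_j+\eta_j.\tag{11}$$

*Proof:* Lemma 2(d) gives $n_j\delta_j\le q_j+(\sum_SR_S^2)^{1/2}$, with at most $W_j$ terms in the sum. The right side has expectation at most $2q_j$, which proves (10). The failure probability follows from Lemma 2(c). If $S^*_{k_j}$ passes, the least passing center value is at most $F^{opt}+\rho_j$. Selection adds at most $2\rho_j+\eta_j$, and moving within $\hat S_j$ adds at most $\rho_j$. □

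### B. The Global Performance Theorem

*Theorem 1:* Suppose the assumptions of Section II-A hold, and the algorithm is run with any schedule $V(t)$. Put $\epsilon(t)=27\sqrt{BV(t)/t}$. Then:

(a) For all $t\ge1$,

$$\frac{\mathbb E\{\|Q(t)\|\}}{t}\le\epsilon(t),\qquad\mathbb E\{\mathrm{dist}(z_{av}(t),\mathcal Z)\}\le\epsilon(t).\tag{12}$$

If $V(t)=o(t)$, all queues are mean rate stable, and the violation of (2)-(3) by $\overline z(t)$ tends to zero.

(b) For all $t\ge1$,

$$\mathbb E\left\{\left[F(z_{av}(t))-F^{opt}\right]^+\right\}\le\frac{99\beta\sigma}{\log V(t)}+\frac{8\beta\sigma}{V(t)^{1/(9D)}}+\beta\epsilon(t).\tag{13}$$

If $V(t)\to\infty$ and $V(t)=o(t)$, then $\mathbb E\{\mathrm{dist}(z_{av}(t),\mathcal Y^*)\}\to0$.

(c) Suppose $V(t)=\Omega((\log t)^7)$ and $V(t)=O(t^d)$ for some $d<1$. If $\mathcal Y^*$ is a single point, or if the problem is regular, then $z_{av}(t)\to z^*$ with probability 1 and $\overline z(t)\to z^*$. In particular, the algorithm solves (1)-(4) exactly.

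When $V(t)=O(t^d)$ with $d<1$, the right side of (13) is $O(1/\log V(t))$. If also $V(t)\to\infty$, the first term eventually dominates, so the resolution of the grid affects only a lower order term.

Part (b) gives exact global optimality in the limit however slowly $V(t)$ grows. The constraint bound can thus be within an arbitrarily slowly growing factor of the $O(1/\sqrt t)$ bound in [1]. If the averages converge, as assumed in [1], part (b) places their limit in $\mathcal Y^*$. For differentiable $f$, such a limit satisfies the first-order inequality of [1] with no error term, because $\mathcal Y$ is convex.

*Proof:* (Theorem 1 part (a)) Let $\Psi(t)$ be the sum of the final values of $N$ over all frames begun before time $t$, with the current frame cut off at $t$. In a frame that starts at $t_0$, induction on (5) gives $Q(\tau)\le Q(t_0)+\tilde Q(\tau)$ entrywise. Summing over frames,

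$$\Big\|\Big(Q(t),\ \textstyle\sum_{\tau<t}(\gamma(\tau)-z(\tau))\Big)\Big\|\le\Psi(t).\tag{14}$$

Convexity gives $\gamma_{av}(t)\in\mathcal Z$. It therefore suffices to show that $\mathbb E\{\Psi(t)\}\le t\epsilon(t)$.

Condition on the switching times. Take a stage with $T_j\le t$, and put $s=\min[t,T_{j+1}]$. By Lemma 2(b), the expected contribution of its tests is at most

$$2W_jq_j=2\sqrt{BT_jW_j}\le2\sqrt{BsV(t)}.$$

The length of its hold frame, cut off at $t$, is at most $s$ and is determined when that frame starts. By Lemma 2(a), (10) and Lemma 3, the expected contribution of this frame is at most

$$2s\sqrt{BW_j^3/T_j}+\sqrt{Bs}\ \le\ 2\sqrt{2BsW_j^4W_{j+1}}+\sqrt{Bs}\ \le\ 4\sqrt{BsV(t)}.$$

The stage thus contributes at most $6\sqrt{BsV(t)}$. Slot 0 obeys the same bound with $s=1$. The values of $s$ that occur are $t$ and some distinct powers of two not exceeding $t$. Hence

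$$\mathbb E\{\Psi(t)\}\le6\left(1+\frac1{1-2^{-1/2}}\right)\sqrt{BtV(t)}\le t\epsilon(t).$$

This proves (12). The claim about $\overline z(t)$ follows from Jensen's inequality for $\mathrm{dist}(\cdot,\mathcal Z)$ and the Lipschitz property of the $g_l$. □

*Proof:* (Theorem 1 part (b)) Fix $t$, put $\lambda=\log V(t)$, and define $J$ by $T_J\le t<T_{J+1}$. Lemma 3(c) gives $\ell_J\ge\lambda/9$.

Every slot $\tau$ with $2T_J\le\tau<t$ belongs to the hold frame of stage $J$, and so has $\gamma(\tau)\in\hat S_J$. Replace each remaining $\gamma(\tau)$ by the center of $\hat S_J$. This moves $\gamma_{av}(t)$ into $\hat S_J$, and changes each coordinate by at most $4\sigma T_J/t$. Therefore

$$F(\gamma_{av}(t))\le\max_{\hat S_J}F+4\beta\sigma T_J/t.\tag{15}$$

The function $F$ varies by at most $2\beta\sigma$ on $\mathcal B$. The index $J$ depends only on the switching times. Given these times, Lemma 4 bounds the expectation of $[\max_{\hat S_J}F-F^{opt}]^+$ by

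$$4\rho_J+\eta_J+\frac{2\beta\sigma}{W_J}\ \le\ 8\beta\sigma2^{-\ell_J/D}+\frac{3\beta\sigma}{\ell_J}\ \le\ \frac{8\beta\sigma}{V(t)^{1/(9D)}}+\frac{27\beta\sigma}{\lambda}.\tag{16}$$

Here we used $k_J+1\ge\ell_J/D$ and $W_J\ge\ell_J$.

The randomization controls the last term of (15). Each integer $i\ge0$ lies in exactly one range $\{i_j,\ldots,i_{j+1}-1\}$. The event $T_J=2^i$ requires both $I_j=i$ and $\ell_j\ge\lambda/9$, so it has probability at most $9/\lambda$. Thus

$$\mathbb E\{T_J\}\le\frac9\lambda\sum_{i:\,2^i\le t}2^i\le\frac{18t}{\lambda}.\tag{17}$$

By (14), $|F(z_{av}(t))-F(\gamma_{av}(t))|\le\beta\Psi(t)/t$. Combining this with (15)-(17) proves (13).

Now suppose $V(t)\to\infty$ and $V(t)=o(t)$. Since $Q(t)\ge[\sum_{\tau<t}u(\tau)]^+$, Lemma 1 and (14) give

$$\mathbb E\{v(\gamma_{av}(t))\}\le\epsilon(t)+\sqrt{B/t}.$$

So the function $v+[F-F^{opt}]^+$, evaluated at $\gamma_{av}(t)$, tends to zero in mean. This function is continuous on the compact set $\mathcal Z$ and vanishes only on $\mathcal Y^*$. Hence the bounded variable $\mathrm{dist}(\gamma_{av}(t),\mathcal Y^*)$ tends to zero in probability, and therefore in mean. By (14), the same holds for $z_{av}(t)$. □

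*Proof:* (Theorem 1 part (c)) Condition on the switching times. We have $W_j\ge\frac12V(2^{i_j})^{1/6}$ and $i_j\ge j$. Thus $W_j=\Omega(j^{7/6})$ and $\sum_j1/W_j<\infty$.

Also $W_j^3\le\sqrt{V(T_j)}\le\sqrt{2T_j}$. By (10) and Markov's inequality, $\Pr[\delta_j>T_j^{-1/8}]=O(T_j^{-1/8})$, which is summable because $T_j\ge2^j$. By the Borel-Cantelli lemma, with probability 1 all large $j$ satisfy:

$$S^*_{k_j}\text{ passes},\qquad\delta_j\le T_j^{-1/8}.\tag{18}$$

Work on this event. The cube $\hat S_j$ contains a point of $\mathcal Z$ with $v\le\delta_j$, it satisfies (11), and its diameter tends to zero. Compactness gives

$$\max_{z\in\hat S_j}\mathrm{dist}(z,\mathcal Y^*)\to0.\tag{19}$$

We claim that the cubes $\hat S_j$ converge to $z^*$. If $\mathcal Y^*$ is a single point, this is (19).

Suppose instead that the problem is regular. Since $\ell_j\le\log(2T_j)$, Definition 1 and (18) give $F_{\delta_j}\ge F^{opt}-\eta_j$ for large $j$. Every passing cube then has center value at least $F^{opt}-\eta_j-\rho_j$. The center value of $S^*_{k_j}$ is at most $F^{opt}+\rho_j$. So $S^*_{k_j}$ is acceptable, and $\hat S_j$ comes no later in the order.

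Fix $k$. For large $j$, the level-$k$ ancestor of $\hat S_j$ therefore comes no later than $S_k^*$. Each of the finitely many earlier level-$k$ cubes has positive distance from $\mathcal Y^*$, and (19) eventually excludes it. Hence $\hat S_j\subseteq S_k^*$ for all large $j$, which proves the claim.

It follows that $\gamma(\tau)\to z^*$ along the hold slots. The number of test slots before $t$ is at most $\sum_{j:T_j\le t}T_j/W_j$. This is $o(t)$, because the $T_j$ at least double and $W_j\to\infty$. Thus $\gamma_{av}(t)\to z^*$ with probability 1.

It remains to compare $z_{av}$ with $\gamma_{av}$. Take an integer $p>2/(1-d)$, and let $t_m=m^p$. Then $\sum_m\epsilon(t_m)<\infty$, so (14) gives $z_{av}(t_m)-\gamma_{av}(t_m)\to0$ with probability 1. Define

$$U_m=\frac1{t_m}\sum_{\tau=t_m}^{t_{m+1}-1}\|z(\tau)-\gamma(\tau)\|.$$

We have $\mathbb E\{U_m^2\}\le B(t_{m+1}/t_m-1)^2=O(m^{-2})$, so $U_m\to0$ with probability 1. For $t_m\le t<t_{m+1}$,

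$$\|z_{av}(t)-\gamma_{av}(t)\|\le\|z_{av}(t_m)-\gamma_{av}(t_m)\|+U_m.$$

Hence $z_{av}(t)\to z^*$ with probability 1. The second moments of $z_{av}(t)$ are bounded, so the expectations converge as well. □

### C. Convergence Without Regularity

The algorithm and its analysis use only the Lipschitz property of $F$. They therefore apply to $F(z)+\zeta\cdot z$, with $\beta$ replaced by $\beta+\|\zeta\|_1$. This gives an unconditional and global counterpart of Theorem 3(c) of [1].

*Corollary 1:* Take any problem satisfying Section II-A, a schedule as in Theorem 1(c), and any $\theta>0$. For Lebesgue almost every $\zeta$ with $\|\zeta\|_1\le\theta/(2\sigma)$, the algorithm run with cost $F(z)+\zeta\cdot z$ satisfies (12), and $z_{av}(t)$ converges with probability 1 to a constant $z_\zeta\in\mathcal Y$ with $F(z_\zeta)\le F^{opt}+\theta$.

*Proof:* The function $\zeta\mapsto\min_{\mathcal Y}[F(z)+\zeta\cdot z]$ is finite and concave, and hence differentiable almost everywhere. Every minimizer is a supergradient, so the minimizer $z_\zeta$ is unique at each point of differentiability. Apply Theorem 1(c), and note that $F(z_\zeta)\le F(z^*)+\zeta\cdot(z^*-z_\zeta)\le F^{opt}+\theta$. □

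## IV. Limits on All Algorithms

In this section an *algorithm* is any causal, possibly randomized, rule that knows the network but not the distribution of $\omega(t)$. Its computation is unrestricted. All examples have $L=0$ and $y_0=0$, so we identify $z$ with $x$. Each has a quadratic $f$, which can be altered outside a bounded set to meet the boundedness assumptions of [1].

### A. The Tradeoff Is Tight

Consider a single queue with an optional second server. The event is $\omega(t)=(a(t),h(t))\in\{0,1\}\times[0,1/4]$, and the action is $x(t)\in\{0,1\}$. Let

$$b(t)=\tfrac12+h(t)x(t),\qquad\mathcal X=[0,1],\qquad f(x)=x(3-2x).$$

For a given algorithm, let $r(t)$ be the supremum of $\mathbb E\{[f(x_{av}(t))-F^{opt}]^+\}$ over all feasible distributions.

*Theorem 2:* Let $V(t)=O(t^d)$ be a schedule, with $0\le d<1$, and let $A\ge1$. Suppose an algorithm for this network has $\mathbb E\{Q(t)\}\le A\sqrt{tV(t)}$ for all $t\ge1$ and all feasible distributions. Then, for an absolute constant $c>0$,

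$$\limsup_{t\to\infty}\ r(t)\log V(t)\ge\frac{c\,(1-d)}{\log(2A)}.$$

Theorem 1 applies to all these distributions with the same constants, so the order of (13) cannot be improved. In particular, for fixed $V$, the conditional local error $O(1/V)$ of [1] cannot be turned into a global bound that is uniform over distributions. The proof starts from a two-point testing argument [13]. A different reduction to Bernoulli estimation gives a converse for concave utilities in [14].

*Proof:* Write $X_t=x_{av}(t)$. Take a large integer $m$, and put

$$\Lambda=2^{16}A^2V(m),\qquad n=\lfloor m/\Lambda\rfloor\ge8,\qquad\delta=\frac1{8\sqrt n}.$$

We first show that

$$\max_{n\le t\le m}r(t)\ge\frac1{400\ln(2\Lambda)}.\tag{20}$$

We may assume $r(n)\le1/4$, since otherwise (20) holds.

Consider two distributions, both with $h(t)=\delta$ on every slot. Arrivals have mean $1/2$ under $P_0$ and mean $1/2+\delta$ under $P_1$. Under $P_0$ we have $\mathcal Y=[0,1]$ and $F^{opt}=0$. Under $P_1$ we have $\mathcal Y=\{1\}$ and $F^{opt}=1$.

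Since $f\ge1$ on $[1/2,1]$, we get $P_0[X_n\ge1/2]\le1/4$. The relative entropy of the first $n$ events under $P_1$ with respect to $P_0$ is at most $4n\delta^2=1/16$. By Pinsker's inequality, their total variation distance is less than $1/4$. Thus $P_1[X_n\ge1/2]\le1/2$.

Under $P_1$, (5) gives $\mathbb E\{Q(m)\}\ge m\delta\,\mathbb E\{1-X_m\}$. Hence

$$\mathbb E\{1-X_m\}\le8A\sqrt{nV(m)/m}\le1/32,$$

and so $P_1[X_m\le7/8]\le1/4$. With $P_1$-probability at least $1/4$, we therefore have both $X_n<1/2$ and $X_m>7/8$.

On this event the average crosses the interval $\mathcal I=[5/8,7/8]$. Its steps satisfy $|X_{t+1}-X_t|\le1/(t+1)$, so

$$\sum_{t=n}^{m-1}\frac{1\{X_t\in\mathcal I\}}{t+1}\ge\frac14-\frac1{n+1}\ge\frac18.$$

On $\mathcal I$ we have $f(x)-1=(2x-1)(1-x)\ge3/32$. Taking expectations under $P_1$ gives

$$\sum_{t=n}^{m-1}\frac{r(t)}{t+1}\ge\frac14\cdot\frac18\cdot\frac3{32}>\frac1{400}.$$

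The weights $1/(t+1)$ sum to at most $\ln(m/n)\le\ln(2\Lambda)$. This proves (20).

Now let $p=\lceil2/(1-d)\rceil$ and $m_i=2^{p^i}$. For large $i$, the choice $m=m_i$ gives $n\ge m_{i-1}$. Since $1\le\log V(m_i)\le1+p^i$, infinitely many $i$ satisfy $\log V(m_i)\le2p\log V(m_{i-1})$. For such $i$ and all $t\in[n,m_i]$,

$$\ln(2\Lambda)\le18\log(2A)\log V(m_i)\le36p\log(2A)\log V(t).$$

Substitute this in (20), and use $p\le3/(1-d)$. □

### B. No Polynomial Rate, Even for Local Optimality

The preceding example has a tight stability constraint. Logarithmic rates persist when there are no constraints, and when only local optimality is sought. The local criterion of [1] and [6] is the first-order gap

$$G(x)=\max_{x^*\in\mathcal Y}\nabla f(x)\cdot(x-x^*).$$

Both networks below have no queues, and have $\mathcal X=[-2,2]^M$, which is never binding. The event $\omega(t)\in\{-1,1\}$ has an unknown mean $\mu\in[-1,1]$.

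*Theorem 3:* Fix any algorithm, and let $r(t)\ge0$.

(a) Let $x=(\alpha,\omega)$ with $\alpha\in\{-1,1\}$, and let $f(x)=1-x_1^2-x_1x_2$. If $\mathbb E\{f(x_{av}(t))\}-F^{opt}\le r(t)$ for all $t$ and $\mu$, then $\sum_ir(2^i)=\infty$.

(b) Let $x=(\cos\alpha,\sin\alpha,\omega)$ with $|\alpha|\le\pi/4$, and let $f(x)=-\frac12(x_1^2+x_2^2+x_2x_3)$. If $\mathbb E\{G(x_{av}(t))\}\le r(t)$ for all $t$ and $\mu$, then $\sum_i\sqrt{r(2^i)}=\infty$.

For every $\theta>0$, this excludes a uniform rate $O((\log t)^{-1-\theta})$ for the cost, and a uniform rate $O((\log t)^{-2-\theta})$ for the first-order gap. In particular, the polynomial bounds of [6] cannot be extended to the running average at all times.

*Proof:* Let $\mu_t$ be the running average of $\omega$, so that $\mathbb E\{|\mu_t-\mu|\}\le t^{-1/2}$. The expectation of any bounded function of the first $t$ slots is a polynomial in $\mu$.

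(a) Let $X_t$ be the running average of $\alpha$. We have $F^{opt}=-|\mu|$, and

$$f(x_{av}(t))-F^{opt}=(1-X_t^2)+(|\mu|-\mu X_t)-X_t(\mu_t-\mu).$$

The first two terms are non-negative, so each has expectation at most $r(t)+t^{-1/2}$. The number $X_{2t}$ is the midpoint of $X_t$ and another number in $[-1,1]$. Hence

$$|X_{2t}-X_t|\le1-|X_{2t}|\le1-X_{2t}^2.$$

If $\sum_ir(2^i)<\infty$, the polynomials $\mathbb E\{X_{2^i}\}$ thus converge uniformly in $\mu$. But the bound on the second term forces their limit to be $\mathrm{sign}(\mu)$ for $\mu\ne0$. This contradicts continuity of a uniform limit.

(b) Let $w_t$ be the first two coordinates of $x_{av}(t)$. This vector lies in the convex hull $\mathcal P$ of the arc. With $e=(0,1)$, define on $\mathcal P$ the continuous function

$$\phi_\mu(w)=\max_{w'\in\mathcal P}\ (w+\tfrac\mu2e)\cdot(w'-w).$$

Computing the gradient gives $|G(x_{av}(t))-\phi_\mu(w_t)|\le2|\mu_t-\mu|$. So $\mathbb E\{\phi_\mu(w_t)\}\le r(t)+2t^{-1/2}$.

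Every $w\in\mathcal P$ has $\|w\|\ge1/\sqrt2$, and $w'=w/\|w\|$ lies on the arc. This choice of $w'$ gives

$$\phi_\mu(w)\ge(1-\|w\|)\left(\|w\|-\tfrac1{2\sqrt2}\right)\ge\tfrac16(1-\|w\|^2).\tag{21}$$

The point $w_{2t}$ is the midpoint of $w_t$ and another point of the unit disc. The parallelogram law gives $\|w_{2t}-w_t\|^2\le1-\|w_{2t}\|^2$, and so

$$\mathbb E\{\|w_{2t}-w_t\|\}\le\sqrt{6r(2t)+12(2t)^{-1/2}}.$$

If $\sum_i\sqrt{r(2^i)}<\infty$, the polynomials $\mathbb E\{e\cdot w_{2^i}\}$ therefore converge uniformly in $\mu$.

By (21), any zero of $\phi_\mu$ lies on the arc. At angle $\alpha$, the tangential component of $w+\frac\mu2e$ is $\frac\mu2\cos\alpha$. For $\mu\ne0$, the only possible zero is thus the endpoint $\alpha=\mathrm{sign}(\mu)\pi/4$. Since $\mathbb E\{\phi_\mu(w_{2^i})\}\to0$, the uniform limit equals $\mathrm{sign}(\mu)/\sqrt2$ for $\mu\ne0$. This again contradicts continuity. □

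*Remark 1:* The expectation in (13) has to be outside $F$. In network (a), fix $t$. Either $\mathbb E\{X_t\}=0$ for some $\mu$, or $\mathbb E\{X_t\}$ has the same sign for all $\mu$, which is the wrong sign for one of $\mu=\pm1$. In both cases some $\mu$ has $f(\overline x(t))-F^{opt}\ge1$. So no uniform rate exists for $f(\overline x(t))$.

### C. Exact Convergence Needs a Condition

*Theorem 4:* There is a network satisfying Section II-A, with four possible events, on which every algorithm fails to achieve $\mathrm{dist}(\overline x(t),\mathcal Y^*)\to0$ for some feasible distribution. In particular, no algorithm makes $x_{av}(t)$ converge with probability 1 to a constant global optimum for all feasible distributions.

The hypothesis of uniqueness or regularity in Theorem 1(c) therefore cannot simply be deleted. The obstruction is topological, in the spirit of [15].

*Proof:* For an infinite binary sequence $s$, let $p(s)=\sum_{i\ge1}s_i3^{-i}$. This map is continuous and one-to-one. Let $n(s)\le\infty$ be the number of ones in $s$. Define

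$$E_n=\{(1,0),(-1,0)\}\cup\{((-1)^m,2^{-m}):n\le m<\infty\},$$
$$E=\{(p(s),p(s)^2,e):\ s\text{ binary},\ e\in E_{n(s)}\}.$$

Each set $\{s:n(s)\le m\}$ is closed, so $E$ is compact. Let $\mathcal X\subset\mathbb R^4$ be its convex hull.

The network has no queues. The event is a pair $(\xi_1,\xi_2)$ of independent Bernoulli variables with mean $p(s)$, where $s$ is unknown. The action is $\alpha\in[-1,1]\times[0,1]$. Put

$$x=(\xi_1,\xi_1\xi_2,\alpha),\qquad f(x)=1-x_3^2-x_4.$$

By strict convexity of the parabola, $\mathcal Y=\{(p(s),p(s)^2)\}\times\mathrm{Conv}(E_{n(s)})$. If $n(s)$ is finite, the unique optimum has $x_3=(-1)^{n(s)}$. If $n(s)=\infty$, every optimum has $|x_3|=1$.

Suppose an algorithm succeeds for every $s$. Let $h_t(s)$ be its value of $\overline x_3(t)$. This is a polynomial in $p(s)$, and hence is continuous in $s$.

Start from the zero sequence $s^{(0)}$. Given $s^{(n)}$ with exactly $n$ ones, choose a time $t_n$, later than all earlier choices, with

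$$(-1)^nh_{t_n}(s^{(n)})>0.$$

By continuity, this inequality holds for all sequences that share the first $m_n$ digits of $s^{(n)}$, for some $m_n$. Take $m_n$ beyond the last one of $s^{(n)}$. Obtain $s^{(n+1)}$ by setting digit $m_n+1$ to one.

The limiting sequence $s$ has infinitely many ones, so success requires $|h_t(s)|\to1$. By construction, $h_t(s)$ changes sign infinitely often. Its steps are at most $2/(t+1)$, so $\liminf_t|h_t(s)|=0$, a contradiction. The last claim of the theorem follows by bounded convergence. □

## V. Conclusions

For i.i.d. events with a known second moment bound, one max-weight decision per slot suffices to approach the global optimum of a Lipschitz non-convex function of time averages. For schedules $V(t)=O(t^d)$ with $d<1$, constraint violation $O(\sqrt{V(t)/t})$ comes with excess cost $O(1/\log V(t))$, and no algorithm has a better worst-case order. With suitably growing $V(t)$, convergence to a constant optimum holds under uniqueness or regularity, and cannot be ensured in general.

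The algorithm provides mean rate stability. We do not claim bounded average delay, or adaptation to a changing distribution. For the first-order gap, Theorem 3 rules out uniform polynomial rates, but it does not determine the best power of $\log t$.
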